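# Weak Local Linear approximations beyond order two: barriers and constructions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the weak order that can be reached when a stochastic differential equation is replaced, on each time step, by a linear equation of the same dimension. The given equation is assumed to have smooth coefficients with bounded derivatives, and the error is measured at the nodes. It is shown that every order is attainable for uniformly elliptic equations in dimension $d\ge2$. For a scalar equation whose diffusion coefficient satisfies $\inf g>0$, order three is attainable if and only if $g^p$ is convex, where $p=(19-3\sqrt{13})/8$. If $g$ is also bounded, the highest order is two when $g$ is not constant, and three when $g$ is constant and the drift is not affine. These barriers come from a sharp inequality between the skewness and the kurtosis of scalar linear equations. Finally, if the error is also measured between the nodes and the coefficients of the linear equations stay bounded, then order three fails for some elliptic equation in every dimension.

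## 1 Introduction

The Local Linearization method approximates a nonlinear stochastic differential equation (SDE) by a sequence of linear ones. It goes back to Ozaki [12] and is used in simulation, filtering and inference, mainly because the moments of a linear equation solve closed differential equations. Weak Local Linear (WLL) approximations of orders $\beta=1,2$ were analyzed for additive noise by Carbonell, Jimenez and Biscay [2]. Jimenez [6] obtained the same orders for multiplicative noise, with the diffusion coefficients linearized as well as the drift. Later work has treated numerical implementations [7, 8] and the limit law of the error [5].

In these papers the weak order stops at two. Higher orders are available from Ito-Taylor schemes [9], while other families, such as the splitting methods in [1], have a barrier at two. It does not seem to have been asked which situation holds for piecewise linear equations.

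In this paper that question is studied for smooth coefficients with bounded derivatives. The linear equation may depend in any way on the current state and the stepsize. The answer depends on the dimension.

1. If $d\ge2$ and the equation is uniformly elliptic, every order is attainable at the nodes. The same holds for second order equations with uniformly nondegenerate random forcing.
2. If $d=1$ and $\inf g>0$, order three is attainable exactly when $g^p$ is convex, with $p=1.0229\ldots$. For bounded $g$ the highest order is determined in all cases. For $g(x)=\sqrt{1+x^2}$ every order is attainable, whatever the drift.
3. If accuracy is also required between the nodes, as in [6], then no method with bounded coefficients has order three for all elliptic equations of a given dimension.

The first result rests on the fact that, for $d\ge2$, linear equations can match any finite list of cumulants close enough to the Gaussian ones. The proof linearizes the cumulant equations about a trajectory driven by random rotations. Choosing a special trajectory to obtain a controllable linearization is the idea of Coron's return method [3].

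The scalar barriers rest on the inequality $\kappa_2\kappa_4\ge\frac{7+\sqrt{13}}6\kappa_3^2$ for the cumulants of any scalar linear equation started at a point. For stationary laws, inequalities of this type are known with the constants $3/2$ and $15/8$ [13, 14]. For finite times, Kloster [10] recently proved that scalar linear equations with constant coefficients have laws in Thorin's class, which gives the constant $3/2$. The constant $1.7675\ldots$ found here covers time-dependent coefficients and is the best possible.

Section 2 contains the definitions and the order conditions. Systems are treated in Section 3, scalar equations in Section 4, and the error between nodes in Section 5. Algorithms and examples are given in Sections 6 and 7.

## 2 Notations and Preliminaries

Consider the equation
$$dx(t)=f(x(t))\,dt+\sum_{i=1}^m g_i(x(t))\,dw^i(t),\qquad x(0)=z\in\mathbb R^d. \tag{1}$$
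Throughout, $f$ and $g_i$ are infinitely differentiable, and their derivatives of each order $\ge1$ are bounded. Put $G=[g_1,\dots,g_m]$ and $S=GG^\top$. Let $L$ be the generator of (1) and $P_t$ its semigroup. Let $\mathcal C_P^l$ be the space of $C^l$ functions whose derivatives of orders $0,\dots,l$ grow at most polynomially, and write $\|X\|_k=(E|X|^k)^{1/k}$.

The following standard facts are used [9, Sections 4.5 and 4.8].

- For $t\le1$, $\|x(t)-z\|_k\le C_k(1+|z|)\sqrt t$.
- If $\phi$ and its derivatives up to order $l$ are bounded by $K(1+|z|)^q$, then those of $P_t\phi$ are bounded by $CK(1+|z|)^q$ on bounded time intervals.
- For $\phi\in\mathcal C_P^\infty$, $\partial_tP_t\phi=LP_t\phi=P_tL\phi$.

The symbol $\mathcal O(h^\nu)$ denotes a quantity bounded by $C(1+|z|)^qh^\nu$ for $0<h\le1$, with $C$ and $q$ independent of $z$ and $h$. A step $(z,h)$ is called *short* if $h(1+|z|)^{q_0}\le c_0$, where $q_0$ is chosen large and $c_0>0$ small in each construction. In this way, finitely many given quantities $\mathcal O(h^\nu)$ with $\nu>0$ can be made as small as desired on short steps. On the remaining steps, $1=\mathcal O(h^\nu)$ for every $\nu$.

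Let $\mathcal P_k$ be the space of homogeneous polynomials of degree $k$ in $\xi\in\mathbb R^d$, with norm $\|\psi\|=\max_{|\xi|=1}|\psi(\xi)|$. For a random vector $X$, $\kappa_k[X]\in\mathcal P_k$ denotes the $k$-th cumulant of $\xi\cdot X$. When $d=1$ it is identified with its value at $\xi=1$.

### 2.1 Local Linear schemes

**Definition 1.** A *WLL scheme* assigns, measurably, to each $z\in\mathbb R^d$ and $h\in(0,1]$ a linear equation in $\mathbb R^d$,
$$dy=(A(t)y+a(t))\,dt+\sum_{i=1}^r(B_i(t)y+b_i(t))\,dw^i,\qquad y(0)=z,\quad 0\le t\le h, \tag{2}$$
whose coefficients are deterministic, bounded and measurable in $t$. The coefficients and the number $r$ may depend on $(z,h)$. The scheme is called *bounded* if $|A|+|a|+\sum_i(|B_i|^2+|b_i|^2)$ is bounded uniformly in $t$ and $h$ for $z$ in any compact set.

Given nodes $0=\tau_0<\tau_1<\cdots$ with steps $h_j=\tau_{j+1}-\tau_j$, the approximation $y$ follows on $[\tau_j,\tau_{j+1}]$ the equation assigned to $(y(\tau_j),h_j)$.

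**Definition 2.** The scheme has *order $\beta$* if, for each $T>0$ and $\phi\in\mathcal C_P^\infty$, there are $C$ and $q$ such that
$$|E\phi(x(t))-E\phi(y(t))|\le C(1+|z|)^qh^\beta \tag{3}$$
for all $z$, all discretizations of $[0,T]$ with maximum stepsize $h\le1$, and all nodes $t$. It has *uniform order $\beta$* if (3) holds for all $t\in[0,T]$.

The approximations of [6, Definition 2] are bounded schemes, and the convergence criterion of that paper corresponds to uniform order. When observation times are included among the nodes, the error at those times is governed by the order at the nodes.

Note that (2) is chosen at the random state $y(\tau_j)$. The filter of [6, Definition 6] linearizes at the conditional mean, and convergence does not transfer from one construction to the other. For $dx=\cos x\,dt+dw$ with $x(0)=0$, the order-1 prediction of that filter converges to the solution $t+O(t^3)$ of the noise-free equation, whereas $Ex(t)=t-t^2/4+O(t^3)$. Thus [6, Theorem 10] fails for this equation. That theorem is not used here.

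### 2.2 Order conditions

For a single step $(z,h)$, write $\kappa_k(t)=\kappa_k[x(t)-z]$, $\tilde\kappa_k(t)=\kappa_k[y(t)-z]$ and $\tilde P_h\phi(z)=E\phi(y(h))$. The global error is
$$E\phi(y(\tau_n))-E\phi(x(\tau_n))=\sum_{j<n}E\Big[\big((\tilde P_{h_j}-P_{h_j})P_{\tau_n-\tau_{j+1}}\phi\big)(y(\tau_j))\Big]. \tag{4}$$

The schemes constructed below are specified only on short steps. On the other steps they use the Euler equation $dy=f(z)dt+G(z)dw$. With this convention, the classical moment criterion [9, 11] takes the following form.

**Lemma 3.** *Suppose that, on short steps,*
$$|Ey(h)-z|\le C(1+|z|)h,\qquad \|y(t)-z\|_k\le C_k(1+|z|)\sqrt h \tag{5}$$
*for all $k$ and $t\le h$, and that $\tilde\kappa_k(h)-\kappa_k(h)=\mathcal O(h^{\beta+1})$ for $k\le2\beta+1$. Then the scheme has order $\beta$. If the cumulant estimate holds at all times $t\le h$, it has uniform order $\beta$.*

**Proof.** The hypotheses hold automatically on the other steps. By (5) and Taylor's formula, $\tilde P_h(1+|z|^2)^k\le(1+Ch)(1+|z|^2)^k$. Hence $E|y(\tau_j)|^{2k}\le C(1+|z|)^{2k}$ on $[0,T]$.

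Moments are polynomials in cumulants, so the moments of the two increments agree up to $\mathcal O(h^{\beta+1})$ in degrees at most $2\beta+1$. Taylor's formula of that degree gives $(\tilde P_h-P_h)P_s\phi=\mathcal O(h^{\beta+1})$, uniformly for $s\le T$. Now sum in (4). A final incomplete step is treated in the same way. ∎

This proof only needs $\phi\in\mathcal C_P^{2(\beta+1)}$. The next lemma shows that a persistent excess in the fourth cumulant cannot cancel over many steps.

**Lemma 4.** *Let the scheme have order $\beta\in\mathbb N$. Then $\tilde\kappa_k(h)-\kappa_k(h)=\mathcal O(h^\beta)$ for every $k$. For uniform order, this holds at all times $t\le h$. Moreover, for all $z_0$ and $\xi$,*
$$\liminf_{(z,h)\to(z_0,0)}h^{-\beta}\big(\tilde\kappa_4(h)-\kappa_4(h)\big)(\xi)\le0. \tag{6}$$

**Proof.** The first claims follow from (3), applied to monomials on the first step.

Suppose that the lower limit exceeds some $\sigma>0$, and let $\phi(y)=(\xi\cdot(y-z_0))^4$. The fourth moment of an increment equals its fourth cumulant plus products of at least two lower cumulants, each of which is $\mathcal O(h)$. The error in that moment is therefore $\tilde\kappa_4-\kappa_4+\mathcal O(h^{\beta+1})$. Expanding $\phi$ about $z$ gives
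$$(\tilde P_h-P_h)\phi(z)\ge h^\beta\big(\sigma-C|z-z_0|(1+|z|)^q\big)$$
for small $h$ and $z$ near $z_0$. Since the left side is $\mathcal O(h^\beta)$, this holds for all $z$ after enlarging $C$ and $q$.

Every derivative of $P_s\phi-\phi=\int_0^sP_uL\phi\,du$ is $\mathcal O(s)$. The moments of the two increments agree up to $\mathcal O(h^\beta)$, and those of degree at least $2\beta$ are themselves $\mathcal O(h^\beta)$. Taylor's formula of degree $2\beta-1$ thus gives
$$(\tilde P_h-P_h)(P_s\phi-\phi)=s\,\mathcal O(h^\beta),\qquad s\le1.$$

Start at $z_0$, fix $n$, take $n$ steps of length $h$, and let $h\to0$. By (3), the moments of $y(jh)$ are bounded and $E|y(jh)-z_0|^2\to0$ for $j\le n$. So (4) is at least $nh^\beta(\sigma-o(1))$. This contradicts (3) for large $n$, because the constant there does not depend on $n$. ∎

### 2.3 Equations for the cumulants

The next lemma uses a known type of recursion for cumulants; see [4] for a general version.

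**Lemma 5.** *For $k\ge2$, $\kappa_k(h)=k!\,h^{k-1}H_k(z,\xi)+\mathcal O(h^k)$, where $H_k$ does not depend on $f$. With $v=S(z)\xi$,*
$$H_2=\tfrac12\xi^\top S\xi,\qquad 2H_3=v\cdot\nabla_zH_2,\qquad 3H_4=\nabla_zH_2\cdot\nabla_\xi H_3+\tfrac12v^\top(\nabla_z^2H_2)v. \tag{7}$$
*In particular, for $d=m=1$,*
$$2!H_2=g^2,\qquad 3!H_3=3g^3g',\qquad 4!H_4=16g^4g'^2+4g^5g''. \tag{8}$$
*If moreover $g$ is constant, then $\kappa_4(h)=g^6f'''h^4+\mathcal O(h^5)$.*

**Proof.** Let $\Psi_k(t)=\kappa_k[x(t)]/k!$. The formal series $\Psi=\sum_k\Psi_k$ is the logarithm of the moment series, whose coefficients solve the backward equation. Hence $\partial_t\Psi=L\Psi+\frac12\nabla_z\Psi^\top S\nabla_z\Psi$. This gives $\Psi_1=P_t(\xi\cdot z)$ and
$$\Psi_k(t)=\frac12\int_0^tP_{t-s}\sum_{i+j=k}\nabla_z\Psi_i(s)^\top S\,\nabla_z\Psi_j(s)\,ds,\qquad k\ge2. \tag{9}$$
By induction, $\Psi_k=t^{k-1}H_k+\mathcal O(t^k)$, together with all derivatives in $z$, where $H_1=\xi\cdot z$ and
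$$(k-1)H_k=\frac12\sum_{i+j=k}\nabla_zH_i^\top S\,\nabla_zH_j.$$
This yields $H_2$ and $H_3$. After substituting $H_3=\frac12\nabla_\xi H_2\cdot\nabla_zH_2$, the recursion for $3H_4$ and the expression in (7) both become
$$\frac12\sum_{j,l}\Big(v_jv_l\,\partial_{z_j}\partial_{z_l}H_2+v_l\,\partial_{z_j}H_2\,\partial_{\xi_j}\partial_{z_l}H_2+S_{jl}\,\partial_{z_j}H_2\,\partial_{z_l}H_2\Big).$$

For constant scalar $g$, (9) gives successively, again with all derivatives,
$$\Psi_2=\tfrac12g^2(t+t^2f')+\mathcal O(t^3),\quad \Psi_3=\tfrac16g^4f''t^3+\mathcal O(t^4),\quad \Psi_4=\tfrac1{24}g^6f'''t^4+\mathcal O(t^5).\qquad∎$$

**Lemma 6.** *Let $\varepsilon>0$ and*
$$dY=\sum_i(b_i(s)+\varepsilon B_i(s)Y)\,dw^i,\qquad Y(0)=0,\quad0\le s\le1. \tag{10}$$
*Put $\Lambda_k(s)=\varepsilon^{2-k}\kappa_k[Y(s)]/k!$. Then the formal series $\Lambda=\sum_{k\ge2}\Lambda_k$ satisfies*
$$\partial_s\Lambda=\frac12\sum_i\Big[(\xi\cdot b_i+\xi\cdot B_i\nabla\Lambda)^2+\varepsilon^2\,\xi^\top B_i(\nabla^2\Lambda)B_i^\top\xi\Big],\qquad\Lambda(0)=0, \tag{11}$$
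*where $\nabla=\nabla_\xi$.*

**Proof.** Ito's formula for monomials shows that the formal series $F=Ee^{\xi\cdot Y}$ satisfies
$$\partial_sF=\frac12\sum_i\Big[(\xi\cdot b_i)^2F+2\varepsilon(\xi\cdot b_i)(\xi\cdot B_i\nabla F)+\varepsilon^2\xi^\top B_i(\nabla^2F)B_i^\top\xi\Big].$$
Substitute $\log F(\xi)=\varepsilon^{-2}\Lambda(\varepsilon\xi)$. ∎

The system (11) is triangular. Its part of degree $k$ consists of a linear term in $\Lambda_k$, with the factor $\varepsilon^2$, and a polynomial in the coefficients and in $\Lambda_2,\dots,\Lambda_{k-1}$. It therefore has a unique solution for $\varepsilon=0$ as well. The solution is smooth in $\varepsilon^2$ and in any parameters that enter the coefficients polynomially. As long as $\varepsilon^2\sum_i|B_i|^2$ stays bounded, each $\Lambda_k$ and each of these derivatives is bounded by a polynomial in the size of the coefficients and of their parameter derivatives.

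Lemma 6 will often be applied to an equation $dM=\sum_i(b_i+B_iM)dw^i$ on $[0,h]$ with $M(0)=0$. Then $Y(s)=M(hs)/\sqrt h$ has the form (10), with
$$\varepsilon^2=h,\qquad \Lambda_k(s)=h^{1-k}\kappa_k[M(hs)]/k!. \tag{12}$$

## 3 Order-β Local Linear approximations for systems

The next theorem states that, for $d\ge2$, the cumulants of linear equations obey no constraint near the Gaussian law.

**Theorem 7.** *Let $d\ge2$ and $N\ge3$. There are $\eta\in(0,1]$ and $K$, depending only on $d$ and $N$, with the following property. Let $0<\varepsilon\le\eta$, and let $\chi_k\in\mathcal P_k$ satisfy*
$$\|\chi_k\|\le\eta\,\varepsilon^{k-2},\qquad3\le k\le N.$$
*Then there are coefficients $b_i,B_i$, $i=1,\dots,d$, bounded by $K$ and depending continuously on $(\varepsilon,\chi)$, for which the solution $Y(1)$ of (10) has mean zero, covariance $I$ and cumulants $\kappa_k[Y(1)]=\chi_k$ for $3\le k\le N$.*

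**Proof.** All polynomials are truncated at degree $N$. Put $\mathcal V=\mathcal P_2\oplus\dots\oplus\mathcal P_N$ and $\mathcal U=\mathcal P_2\oplus\mathcal P_3$.

*Step 1: a family of Gaussian trajectories.* Take $\varepsilon=0$, let $b_i$ be the $i$-th coordinate vector, and let $B_i=R_i(s)$ be any bounded skew-symmetric matrices. Since $\xi\cdot R_i\xi=0$, the solution of (11) is $\Lambda=s|\xi|^2/2$ for every such choice.

Under variations $\dot b_i,\dot B_i$ of the coefficients, the variation $\psi$ of $\Lambda$ solves
$$\partial_s\psi=D_{R(s)}\psi+\sum_i\xi_i\big(\xi\cdot\dot b_i+s\,\xi\cdot\dot B_i\xi\big),\qquad\psi(0)=0, \tag{13}$$
where
$$D_R\psi=\sum_i\xi_i\,(\xi\cdot R_i\nabla\psi).$$
On an interval away from $s=0$, bounded variations can make the forcing in (13) equal to any given element of $\mathcal U$. The operators $D_R$ form a vector space $\mathcal D$, and they raise the degree by one.

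*Step 2: the images of $\mathcal P_k$ under $\mathcal D$ span $\mathcal P_{k+1}$.* Let $e$ be a unit vector. Since $d\ge2$, there is a unit vector $e'\perp e$. Put
$$\ell=e\cdot\xi,\qquad\ell'=e'\cdot\xi,\qquad\Omega=\xi\cdot(ee'^\top-e'e^\top)\nabla.$$
The derivation $\Omega$ satisfies $\Omega\ell=-\ell'$ and $\Omega\ell'=\ell$, and both $\ell\Omega$ and $\ell'\Omega$ belong to $\mathcal D$. Now
$$\ell^{k+1}=\ell\,\Omega(\ell^{k-1}\ell')-\frac{k-1}k\,\ell'\,\Omega(\ell^k).$$
Powers of linear forms span $\mathcal P_{k+1}$, which proves the claim.

*Step 3: choice of the rotations.* By Step 2, the vectors $D_1\cdots D_j\pi$, with $j\ge0$, $D_i\in\mathcal D$ and $\pi\in\mathcal U$, span $\mathcal V$. They are mixed derivatives at zero of $e^{s_1D_1}\cdots e^{s_jD_j}\pi$. Hence $\mathcal V$ has a basis $\psi_1,\dots,\psi_n$ of vectors of the form $e^{D_1}\cdots e^{D_j}\pi$. Since $D_1=0$ is allowed, we may take $j\ge1$.

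Divide $[0,1]$ into $n$ blocks. Split the block belonging to $\psi_l=e^{D_1}\cdots e^{D_j}\pi$ into $2j+1$ intervals of equal length $\Delta$. Choose $R(s)$ so that $\Delta\,D_{R(s)}$ takes on these intervals the successive values
$$-D_1,\ \dots,\ -D_j,\ 0,\ D_j,\ \dots,\ D_1.$$
The propagator of (13) across each whole block is the identity. Let the $l$-th variation of the coefficients produce the forcing $\pi/\Delta$ on the middle interval of the $l$-th block and vanish elsewhere. For this variation, $\psi(1)=\psi_l$.

*Step 4: inversion.* Add these $n$ variations, with weights $u\in\mathbb R^n$, to the coefficients of Step 1. Let $\Phi(\varepsilon^2,u)\in\mathcal V$ be the resulting solution of (11) at $s=1$. The map $\Phi$ is smooth, $\Phi(0,0)=|\xi|^2/2$, and $\partial_u\Phi(0,0)$ has the columns $\psi_1,\dots,\psi_n$. By the implicit function theorem, for small $\eta$ the equation
$$\Phi(\varepsilon^2,u)=\frac{|\xi|^2}2+\sum_{k=3}^N\frac{\varepsilon^{2-k}\chi_k}{k!} \tag{14}$$
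has a solution with $|u|\le1$ that is continuous in the data. Lemma 6 completes the proof. ∎

The main convergence result for systems follows.

**Theorem 8.** *Suppose that one of the following conditions holds for some $\lambda>0$.*

*(a) $d\ge2$ and $S(z)\ge\lambda I$ for all $z$.*

*(b) $x=(x_1,x_2)\in\mathbb R^{d/2}\times\mathbb R^{d/2}$, equation (1) reads $dx_1=x_2\,dt$, $dx_2=f_2(x)\,dt+G_2(x)\,dw$, and $G_2G_2^\top\ge\lambda I$ everywhere.*

*Then, for every $\beta\in\mathbb N$, there is a WLL scheme of order $\beta$. In case (a) the scheme can be chosen bounded.*

**Proof.** Let $N=2\beta+1$, and let $\Sigma$ be the covariance of $x(h)$. Put $\Gamma=h^{-1/2}I$ in case (a), and $\Gamma=\mathrm{diag}(h^{-3/2}I,h^{-1/2}I)$ in case (b).

We have $\|x(t)-z-G(z)w(t)\|_k=\mathcal O(t)$ for every $k$. In case (b), integrating the second component of this estimate gives the corresponding estimate for $x_1$. Thus $\Gamma(x(h)-Ex(h))$ differs by $\mathcal O(\sqrt h)$, in every norm $\|\cdot\|_k$, from a centered Gaussian vector with covariance
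$$S(z)\qquad\text{or}\qquad\begin{pmatrix}1/3&1/2\\1/2&1\end{pmatrix}\otimes G_2G_2^\top(z),$$
respectively. Therefore, on short steps, $\Gamma\Sigma\Gamma$ is uniformly positive definite, and $Z=\Sigma^{-1/2}(x(h)-Ex(h))$ satisfies $\|\kappa_k[Z]\|=\mathcal O(\sqrt h)$ for $3\le k\le N$.

In case (b), take $\varepsilon=\eta$. In case (a), Lemma 5 gives the sharper bound
$$\|\kappa_k[Z]\|\le K(z)h^{(k-2)/2},\qquad K(z)=C(1+|z|)^q\ge1,$$
and we take $\varepsilon=K(z)\sqrt h/\eta$. In both cases Theorem 7 applies on short steps with $\chi_k=\kappa_k[Z]$. With the process $Y$ that it provides, define
$$y(t)=z+\frac th\,(Ex(h)-z)+\Sigma^{1/2}Y(t/h). \tag{15}$$

This process solves an equation of the form (2), and $\tilde\kappa_k(h)=\kappa_k(h)$ for all $k\le N$. The moments of $Y$ are bounded uniformly in $(z,h)$, so (5) holds. Lemma 3 gives order $\beta$.

In case (a), the quantities $(Ex(h)-z)/h$, $\Sigma^{1/2}/\sqrt h$, $\sqrt h\,\Sigma^{-1/2}$ and $\varepsilon/\sqrt h$ are all $\mathcal O(1)$. Hence so are the coefficients of the equation for (15). ∎

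## 4 Order barriers for scalar equations

In one dimension there are no rotations, and the conclusion of Theorem 7 is false. Define
$$c=\frac{7+\sqrt{13}}6,\qquad\rho_*=\frac{1+\sqrt{13}}2,\qquad p=5-\frac{9c}4=\frac{19-3\sqrt{13}}8.$$
Note that $3(c-1)^2=c$.

### 4.1 A sharp kurtosis inequality

Let $dM=\sum_i(b_i+B_iM)\,dw^i$ be scalar, with $M(0)=0$. Put $\alpha=\sum b_i^2$, $\gamma=\sum b_iB_i$ and $\delta=\sum B_i^2$. By Lemma 6, the cumulants $k_j(t)=\kappa_j[M(t)]$ satisfy
$$k_2'=\alpha+\delta k_2,\qquad k_3'=6\gamma k_2+3\delta k_3,\qquad k_4'=12\gamma k_3+12\delta k_2^2+6\delta k_4. \tag{16}$$

**Theorem 9.** *Every scalar equation (2) satisfies*
$$\tilde\kappa_2(h)\,\tilde\kappa_4(h)\ge c\,\tilde\kappa_3(h)^2.$$
*The constant $c$ cannot be increased.*

**Proof.** The process $M(t)=\exp(\int_t^hA)\,(y(t)-Ey(t))$ has the form above, and $M(h)=y(h)-Ey(h)$. There is nothing to prove if $k_2(h)=0$. Otherwise, let $t_0$ be the last zero of the nondecreasing function $k_2$. For $t>t_0$ put
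$$\theta=k_3/k_2,\qquad J=k_4-c\,k_3^2/k_2.$$
By (16),
$$J'=6\delta J+12\delta k_2^2-12(c-1)\gamma k_2\theta+c\alpha\theta^2+c\delta k_2\theta^2.$$
Since $c=3(c-1)^2$, this can be written as
$$J'=6\delta J+3\sum_i\big(2B_ik_2-(c-1)b_i\theta\big)^2+c\delta k_2\theta^2\ \ge\ 6\delta J.$$
Moreover $k_3^2/k_2\le EM^4\to0$ as $t\downarrow t_0$, so $J(t_0+)=0$. Hence $J(h)\ge0$.

For sharpness, let $\rho\ge2$ and consider $dM=\big(1+\frac\rho2(t/h)^{\rho-2}M\big)dw$. As $h\to0$, (16) gives $k_2(hs)/h\to s$, $k_3(hs)/h^2\to3s^\rho$ and
$$\frac{k_4(h)}{h^3}\to\int_0^1(18\rho+3\rho^2)s^{2\rho-2}ds=\frac{3\rho^2+18\rho}{2\rho-1}=:K_\rho. \tag{17}$$
Here $K_2=16$ and $K_{\rho_*}=9c$. For $\rho=\rho_*$, the ratio $k_2k_4/k_3^2$ at time $h$ therefore tends to $c$. ∎

### 4.2 The highest order

In the rest of this section $d=m=1$ and $\inf g>0$.

**Theorem 10.** *Under these assumptions:*

*(i) there is a bounded WLL scheme of uniform order 2;*

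*(ii) there is a WLL scheme of order 3 if and only if $g^p$ is convex, and the scheme can then be chosen bounded;*

*(iii) if $g$ is convex, there is a bounded WLL scheme of uniform order 3.*

**Proof.** Suppose that a scheme has order 3. By Lemmas 4 and 5,
$$\tilde\kappa_2=g^2h+\mathcal O(h^2),\qquad\tilde\kappa_3=3g^3g'h^2+\mathcal O(h^3).$$
By Theorem 9, the lower limit of $h^{-3}\tilde\kappa_4$ as $(z,h)\to(z_0,0)$ is at least $9c\,g^4g'^2(z_0)$. Then (6) and (8) give $9c\,g'^2\le16g'^2+4gg''$ at every point. Equivalently,
$$gg''+(p-1)g'^2\ge0, \tag{18}$$
which says that $(g^p)''\ge0$.

For the constructions, let $\rho\ge2$, and let $\mu,u_1,u_2,u_3$ be functions of $z$ with polynomial growth. With all functions evaluated at $z$, set
$$\begin{aligned}y(t)&=z+tf+\tfrac12t^2Lf+\tfrac16t^3L^2f+M(t),\qquad M(0)=0,\\ dM&=\Big[g+u_1t+u_3t^2+\big(\tfrac\rho2(t/h)^{\rho-2}g'+u_2t\big)M\Big]dw^1+\mu M\,dw^2.\end{aligned} \tag{19}$$
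This scheme is bounded. On short steps $h\delta\le1$ and (5) holds. Also $\tilde\kappa_1-\kappa_1=\mathcal O(h^4)$. For $k\ge5$, both $\kappa_k$ and $\tilde\kappa_k$ are $\mathcal O(h^4)$, by Lemma 5 and (12).

Put $t=hs$ in (16) and expand in $h$. This gives
$$\begin{aligned}\tilde\kappa_2(h)&=g^2h+(gu_1+\Pi_1)h^2+(\tfrac23gu_3+\Pi_3)h^3+\mathcal O(h^4),\\ \tilde\kappa_3(h)&=3g^3g'h^2+(2g^3u_2+\Pi_2)h^3+\mathcal O(h^4),\\ \tilde\kappa_4(h)&=g^4(K_\rho\,g'^2+4\mu^2)h^3+\mathcal O(h^4),\end{aligned}$$
where $\Pi_j$ is a polynomial in $g,g',\mu^2$ and the $u_i$ with $i<j$. Since $\inf g>0$, the functions $u_1,u_2,u_3$ can be chosen in this order, with polynomial growth, so that $\tilde\kappa_2$ and $\tilde\kappa_3$ agree with $\kappa_2$ and $\kappa_3$ up to $\mathcal O(h^4)$.

It remains to choose $\rho$ and $\mu$.

- For (i), take $\rho=2$ and $\mu=0$. The error in the fourth cumulant is $\mathcal O(h^3)$.
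- For (ii), take $\rho=\rho_*$ and let $\mu^2$ be the left side of (18).
- For (iii), take $\rho=2$ and $\mu^2=gg''$.

In the last two cases $K_\rho g'^2+4\mu^2=16g'^2+4gg''$, so the error in the fourth cumulant is $\mathcal O(h^4)$. When $\rho=2$, the coefficients in (19) do not depend on $h$, and the estimates hold at all times $t\le h$. Lemma 3 concludes the proof. ∎

The necessity in (ii) requires no boundedness of the scheme. For bounded $g$, the highest order can now be determined in all cases.

**Theorem 11.** *Suppose in addition that $g$ is bounded.*

*(i) If $g$ is not constant, the highest order of a WLL scheme is 2.*

*(ii) If $g$ is constant and $f$ is not affine, the highest order is 3.*

*In the remaining case, equation (1) is itself linear.*

**Proof.** A bounded convex function on $\mathbb R$ is constant, so (i) follows from Theorem 10. That theorem also gives order 3 in (ii).

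Suppose that $g$ is constant and that a scheme has order 4. Theorem 9 gives $\tilde\kappa_4\ge0$. Then (6) and the last claim of Lemma 5 give $f'''\ge0$ everywhere. So $f'$ is convex and bounded, and $f$ is affine. ∎

The boundedness of $g$ in Theorem 11 cannot be dropped.

**Theorem 12.** *Let $g(x)=\sqrt{1+x^2}$, and let $f$ be any smooth drift with bounded derivatives. Then there are bounded WLL schemes of every order.*

**Proof.** Let $N=2\beta+1$. Let $u_0(s),u_1(s)$ be real polynomials of degree at most $N-2$, with coefficient vector $u$. For small $u$, put $y(t)=z+\frac th(Ex(h)-z)+M(t)$, where $M(0)=0$ and
$$dM=\big(z+M+\tfrac12u_1\big)dw^1+\big(1+u_0-\tfrac14u_1^2\big)^{1/2}dw^2,$$
with $u_0,u_1$ evaluated at $t/h$. Equation (11), with the scaling (12), becomes
$$\partial_s\Lambda=\tfrac12\xi^2\big(1+U^2+u_0+u_1U+h\,\partial_\xi^2\Lambda\big),\qquad U=z+\partial_\xi\Lambda. \tag{20}$$

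Let $\Phi(z,h,u)=\sum_{k=2}^N\Lambda_k(1)$. It is polynomial in $(z,u)$ and smooth in $h\in[0,1]$. We want $\Phi$ to equal $\Theta=\sum_{k=2}^Nh^{1-k}\kappa_k(h)/k!$. For $u=0$, the process $z+M$ has the law of the solution of (1) with zero drift. Since the $H_k$ do not depend on $f$,
$$\Theta-\Phi(z,h,0)=\mathcal O(h). \tag{21}$$

We claim that $J(z)=\partial_u\Phi(z,0,0)$ is onto for every real $z$. Write $z=\sinh\zeta$, and define the following power series in a variable $\omega$:
$$X(s)=\sinh(\zeta+s\omega),\qquad\Xi(s)=\omega/\cosh(\zeta+s\omega).$$
They satisfy $X'=\Xi(1+X^2)$ and $\Xi'=-\Xi^2X$. For $h=0$ and $u=0$, (20) gives $\partial_sU=\xi(1+U^2)+\xi^2U\partial_\xi U$. Thus $U(s,\Xi(s))-X(s)$ solves a homogeneous linear equation with zero initial value, and so it vanishes.

The variation $\psi$ of $\Lambda$ in the direction $u$ solves $\partial_s\psi=\xi^2U\partial_\xi\psi+\frac12\xi^2(u_0+u_1U)$. Therefore
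$$\psi(1,\Xi(1))=\frac12\int_0^1\Xi^2(u_0+u_1X)\,ds=\frac12\sum_{j\ge0}\frac{\omega^{j+2}}{j!}\,\mathrm{Re}\Big[\vartheta^{(j+1)}(\zeta)\int_0^1s^j(u_0+\mathrm iu_1)\,ds\Big],$$
where $\vartheta(\zeta)=\tanh\zeta+\mathrm i/\cosh\zeta$. The integrals with $j\le N-2$ can be given arbitrary complex values, and $\omega\mapsto\Xi(1)$ is an invertible change of formal variable. So the claim follows if no derivative of $\vartheta$ has a real zero.

Since $\vartheta'=(1-\vartheta^2)/2$, we have $\vartheta^{(j)}=Q_j(\vartheta)$, where
$$Q_1(x)=\tfrac12(1-x^2),\qquad Q_{j+1}(x)=\tfrac12(1-x^2)Q_j'(x).$$
By Rolle's theorem, every $Q_j$ has only real roots. But $\vartheta(\zeta)$ is never real. This proves the claim.

The polynomial $\det(JJ^\top)$ is positive on $\mathbb R$, hence bounded away from zero. Thus $J^+=J^\top(JJ^\top)^{-1}=\mathcal O(1)$. Consider the map
$$\pi\mapsto\pi-\Phi(z,h,J^+\pi)+\Theta.$$
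For some $K(z)=C(1+|z|)^q$, its value at zero has norm at most $K(z)h$, by (21), and its derivative has norm at most $K(z)(h+|\pi|)$ for $|\pi|\le1$. On short steps it is therefore a contraction of the ball $|\pi|\le2K(z)h$. Its fixed point gives $u=J^+\pi=\mathcal O(h)$ with $\Phi=\Theta$.

The resulting scheme is bounded, satisfies (5), and matches the first $N$ cumulants. Lemma 3 applies. ∎

## 5 Convergence between the nodes

The construction of Section 3 matches the cumulants only at the end of a step. For bounded schemes this restriction cannot be removed in general.

**Theorem 13.** *Let $d\ge1$ and let $S$ be positive definite everywhere. Suppose that a bounded WLL scheme has uniform order 3. Let $z_0\in\mathbb R^d$, $\xi\ne0$ and $v=S(z_0)\xi$. If $\nabla_\xi H_3(z_0,\xi)$ is a multiple of $v$, then*
$$\frac{d^2}{d\sigma^2}\Big|_{\sigma=0}\big|G(z_0+\sigma v)^\top\xi\big|\ge0. \tag{22}$$
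*In particular, for $d=m=1$ and $g>0$, the function $g$ is convex. For any $d$, if $G=gI$ with a bounded positive function $g$, then $g$ is constant.*

**Proof.** Write $\nabla_\xi H_3=\omega v$. By (6), there is a sequence $(z,h)\to(z_0,0)$ along which $\limsup h^{-3}\tilde\kappa_4(h)(\xi)\le4!\,H_4(z_0,\xi)$. All limits below are taken along this sequence.

Let $F'=AF$ and $F(0)=I$. Then $F=I+O(h)$, and $M=F^{-1}(y-Ey)$ solves a linear equation without drift and with uniformly bounded coefficients. Denote these again by $b_i,B_i$. The forms $\Lambda_k$ of (12) are bounded, so they differ by $O(h)$ from $h^{1-k}\tilde\kappa_k(hs)/k!$. Lemmas 4 and 5 now give, uniformly in $s$,
$$\Lambda_2(s)\to sH_2(z_0,\cdot),\qquad\Lambda_3(s)\to s^2H_3(z_0,\cdot).$$

At the point $\xi$ we thus have $\nabla\Lambda_2\to sv$ and $\nabla\Lambda_3\to s^2\omega v$. Put
$$\alpha=\sum_i(\xi\cdot b_i)^2,\qquad\gamma=\sum_i(\xi\cdot b_i)(\xi\cdot B_iv),\qquad\delta=\sum_i(\xi\cdot B_iv)^2.$$
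Equation (11), evaluated at $\xi$, gives
$$\partial_s\Lambda_2=\tfrac12\alpha+o(1),\qquad\partial_s\Lambda_3=s\gamma+o(1),\qquad\partial_s\Lambda_4=s^2(\omega\gamma+\tfrac12\delta)+o(1).$$

Pass to a subsequence on which $\alpha,\gamma,\delta$ converge weakly in $L^2[0,1]$. Positive semidefiniteness is preserved, so the limits satisfy $\alpha\delta\ge\gamma^2$. The first two equations force $\alpha=2H_2$ and $\gamma=2H_3$ almost everywhere. The third then gives
$$3H_4\ge2\omega H_3+H_3^2/H_2.$$

Let $H(\sigma)=H_2(z_0+\sigma v,\xi)$. By (7), $H'(0)=2H_3$ and $3H_4=2\omega H_3+\frac12H''(0)$. Hence $2HH''\ge H'^2$ at zero, which is (22).

For $d=1$, every $\xi\ne0$ is admissible, so $g''\ge0$.

For $G=gI$ we have $H_3=\frac12g^3|\xi|^2\,\xi\cdot\nabla g$. So $\xi=\nabla g(z_0)$ is admissible whenever it is nonzero, and (22) gives $\nabla g^\top(\nabla^2g)\nabla g\ge0$ everywhere. Thus $g$ is convex along each complete trajectory of $\dot z=\nabla g(z)$. Being bounded, it is constant along these trajectories, and so $\nabla g=0$. ∎

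Together with Theorem 10, this gives two different thresholds for scalar equations with $\inf g>0$. A bounded scheme of order 3 exists exactly when $g^p$ is convex, and one of uniform order 3 exists exactly when $g$ is convex.

## 6 Practical Algorithms

### 6.1 Formulas for scalar equations

Let $g$ be convex with $\inf g>0$, and put $\delta_0=g'^2+gg''$. Let $k_{ij}$ be the coefficient of $h^j$ in the Taylor expansion of $\kappa_i(h)$, computed from (9). The scheme of uniform order 3 is (19) with $\rho=2$, $\mu^2=gg''$ and
$$\begin{aligned}2g\,u_1&=2k_{22}-\delta_0g^2,\\ 2g^3u_2&=k_{33}-2gg'k_{22}-2g^2g'u_1-3\delta_0g^3g',\\ 2g\,u_3&=3k_{23}-u_1^2-\delta_0k_{22}-2g^2g'u_2.\end{aligned}$$
These formulas follow by comparing powers of $t$ in (16). For constant $g$ they give
$$dM=g\Big[1+tf'+\frac{t^2}2\big(f'^2+2ff''+g^2f'''\big)+\frac t2f''M\Big]dw.$$
Thus this approximation has multiplicative noise even though the given equation has additive noise.

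### 6.2 Algorithm for systems

The exact cumulants in the proof of Theorem 8 can be replaced by their Taylor polynomials of degree $2N$ in $h$. This changes them by $\mathcal O(h^{2N+1})$, which preserves all the estimates of that proof on short steps. The scheme then uses only finitely many derivatives of $f$ and $G$ at the current state.

The rotations and the matrix $J=\partial_u\Phi(0,0)$ of Theorem 7 depend only on $d$ and $N$, so they are computed once. Each short step consists of:

1. computing the Taylor polynomials of $\kappa_1,\dots,\kappa_N$ and standardizing them;
2. solving (14) by the iteration $u\mapsto u-J^{-1}(\Phi(\varepsilon^2,u)-\Theta)$, where $\Theta$ is the right side of (14), which is a contraction near $u=0$ for small $\eta$;
3. forming the linear equation for (15).

## 7 Examples

The following examples are direct applications of the theorems.

**Example 1.** For the overdamped pendulum $dx=-\sin x\,dt+dw$, the highest order is 3 by Theorem 11. The system formed by two independent copies of this equation has schemes of every order, by Theorem 8(a). So does the pendulum with inertia,
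$$dx_1=x_2\,dt,\qquad dx_2=-(x_2+\sin x_1)\,dt+dw,$$
by Theorem 8(b).

**Example 2.** Let $dx=f(x)\,dt+(1+x^2)^{\theta/2}dw$ with $0<\theta\le1$. Order 3 is attainable exactly when
$$\theta\ge1/p=0.97759\ldots$$
A bounded scheme of uniform order 3 exists only for $\theta=1$. For that value, every order is attainable at the nodes.

**Example 3.** Let $dx=(2+\sin x_1)\,dw$ in $\mathbb R^d$, with a $d$-dimensional Wiener process. For $d=1$ the highest order is 2. For $d\ge2$ there are bounded schemes of every order, but none of them has uniform order 3.

## 8 Conclusions

The weak order of piecewise linear approximations was studied for equations with smooth coefficients and bounded derivatives. It was shown that: 1) uniformly elliptic systems in dimension at least two admit every order at the nodes; 2) scalar equations with $\inf g>0$ admit order three exactly when $g^p$ is convex; 3) if $g$ is also bounded, a nonlinear scalar equation has highest order three for constant $g$ and two otherwise; and 4) when the error is measured at all times, the order two of [6] cannot be improved in general by bounded schemes, in any dimension.

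No exact criterion was obtained for orders above three with a general unbounded scalar $g$, nor for degenerate systems other than those in Theorem 8(b). The results concern the exact laws of the linear equations. The cost of sampling them and the numerical stability of the schemes were not examined.

## References

1. A. Alamo and J.M. Sanz-Serna, Word combinatorics for stochastic differential equations: splitting integrators, arXiv:1804.09974.
2. F. Carbonell, J.C. Jimenez and R.J. Biscay, Weak local linear discretizations for stochastic differential equations: convergence and numerical schemes, *J. Comput. Appl. Math.* 197 (2006).
3. J.-M. Coron, *Control and Nonlinearity*, American Mathematical Society, 2007, Chapter 6.
4. P.K. Friz, J. Gatheral and R. Radoičić, Forests, cumulants, martingales, *Ann. Probab.* 50 (2022).
5. M. Fukasawa, M. Hirokane and K. Kardaras, Error distribution of the local linearization method for stochastic differential equations with additive Brownian noise, arXiv:2608.16256.
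6. J.C. Jimenez, Approximate linear minimum variance filters for continuous-discrete state space models: convergence and practical algorithms, arXiv:1207.6023.
7. J.C. Jimenez and F. Carbonell, Convergence rate of weak Local Linearization schemes for stochastic differential equations with additive noise, arXiv:1312.5792.
8. J.C. Jimenez, C. Mora and M. Selva, A weak Local Linearization scheme for stochastic differential equations with multiplicative noise, arXiv:1506.05708.
9. P.E. Kloeden and E. Platen, *Numerical Solution of Stochastic Differential Equations*, Springer, 1995.
10. T.K. Kloster, A characterization and closure property of Thorin's class, arXiv:2611.01058.
11. G.N. Milstein and M.V. Tretyakov, *Stochastic Numerics for Mathematical Physics*, Springer, 2004.
12. T. Ozaki, A bridge between nonlinear time series models and nonlinear stochastic dynamical systems: a local linearization approach, *Statist. Sinica* 2 (1992).
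13. P.D. Sardeshmukh and P. Sura, Reconciling non-Gaussian climate statistics with linear dynamics, *J. Climate* 22 (2009).
14. P.D. Sardeshmukh, G.P. Compo and C. Penland, Need for caution in interpreting extreme weather statistics, *J. Climate* 28 (2015).
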